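\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\G{\mathcal G}
\def\one{\mathbf 1}
\def\hel{\mathsf h}
\def\HyperNSM{\texttt{HyperNSM}}
\def\GraphNSM{\texttt{GraphNSM}}

\title{Statistical limits of core-periphery ranking\\ in the logistic hypergraph model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Core-periphery detection ranks the nodes of a network from the most peripheral to the most central. For hypergraphs, Tudisco and Higham proposed a logistic random model with a planted ranking and derived a nonlinear spectral method from it. We determine how accurately this ranking can be recovered as the number of nodes $n$ grows, for a fixed maximum hyperedge size $r$ and a fixed model exponent $1\le q<\infty$. When $3\le r\le q$, the expected number of wrongly ordered pairs is, up to logarithmic factors, $n^{1+1/r}$ for the spectral method with any fixed admissible parameters, $n^{1+1/(2r-1)}$ for the best method that sees only the clique expansion, and $n^{4/(r+1)}$ for the best method overall. Sorting by degree also gives the first rate, and a randomized peeling scheme attains the other two in nearly linear time. In this range, therefore, clique expansion loses a polynomial factor, and the spectral method loses more. The losses arise in the periphery. For all $r$ and $q$, we show that the entire ranking can be recovered with probability tending to one if and only if $r>2q+1$.
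\end{abstract}

\section{Introduction}
Many networks have a core of nodes that take part in most interactions and a periphery of nodes that interact mainly through the core. Since the work of Borgatti and Everett \cite{BE}, this structure has often been described by a score or a ranking of the nodes. Random models with a planted ranking make it possible to ask how much of the structure the data determine, and whether a given algorithm finds that much.

For group interactions, Tudisco and Higham \cite{TH} introduced a random hypergraph in which the probability of a hyperedge is a logistic function of the $q$-norm of the normalized ranks of its nodes. It extends their graph model \cite{TH19}. By relaxing the maximum likelihood problem they obtained a nonlinear spectral method, \HyperNSM, for which they established global convergence. In their experiments it outperforms graph methods applied to the clique expansion, among them its graph counterpart \GraphNSM. These results leave open how close \HyperNSM{} comes to the planted ranking. They also leave open whether the graph methods do worse because of their design or because the clique expansion lacks the necessary information.

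We answer both questions for the model of \cite{TH}. If hyperedges have at most $r$ nodes, the accuracy is governed by three exponents,
\begin{equation}\label{eq:kappa}
\kappa_H=\min\{2q,\,r+1\},\qquad \kappa_C=\min\{2q,\,2r-1\},\qquad \kappa_N=\min\{2q,\,2r\},
\end{equation}
where smaller is better. The first is optimal given the hypergraph, and the second is optimal given the clique expansion. The third is shared by \HyperNSM, \GraphNSM{} and the degree ranking. For $3\le r\le q$ the three are distinct. So the advice of \cite{TH} against flattening holds for every algorithm on the clique expansion, and yet one such algorithm is polynomially more accurate than \HyperNSM. The difference is confined to the low end of the ranking. Among the top $99\%$ of the nodes, say, \HyperNSM{} has optimal resolution up to logarithmic factors.

We know of no earlier recovery rates for this model. Papachristou and Kleinberg \cite{PK} study inference and core size in a related hypergraph model, and Zhang, Martin and Newman \cite{ZMN} compare likelihood methods with degrees in a two-block graph model. Closer to our work in technique is the literature on permuted monotone matrices and tensors \cite{FMR,MPW,PS,PCV}, which bounds matrix or tensor losses over large nonparametric classes. The idea of improving on full row sums by summing over adaptively chosen blocks appears there \cite{MPW,PCV}. Inference from the clique expansion has been studied for communities \cite{GJ}, for planted cliques \cite{AK}, and for reconstruction of the hypergraph itself \cite{BGPY}.

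The paper is organized as follows. In \S\ref{sec:mot} we explain the exponents informally. In \S\ref{sec:model} we describe the model and prove a lower bound for all methods. The spectral methods and the peeling scheme are treated in \S\ref{sec:alg}, and the clique expansion in \S\ref{sec:graph}. We derive error rates in \S\ref{sec:rates} and conclude in \S\ref{sec:conc}. The longer proofs are in Appendix~\ref{app}.

Our main contributions, all for fixed $r$ and $q$, are
\begin{itemize}
\item a lower bound for every method, and an algorithm that matches it up to logarithmic factors at every position in the ranking (Theorems~\ref{thm:lower} and~\ref{thm:peel}),
\item an identity that decides which of two nodes a nonlinear spectral method ranks higher, and the resulting exponent $\kappa_N$ (Lemma~\ref{lem:sign} and Theorem~\ref{thm:nsm}),
\item the optimal exponent given only the clique expansion, at the density of the original model (Theorem~\ref{thm:clique}),
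\item the exact recovery threshold $r>2q+1$ at the same density (Corollary~\ref{cor:exact}).
\end{itemize}

\section{Motivation}\label{sec:mot}
Let $H=(V,E)$ be a hypergraph on $n$ nodes whose hyperedges have between $2$ and $r$ nodes. We write $X_e=1$ if $e\in E$ and $X_e=0$ otherwise. The clique expansion is the matrix with entries $A_{ij}=\sum_{e\ni i,j}X_e$ for $i\ne j$ and $A_{ii}=0$.

The following calculation is only a guide to the proofs. Suppose that every possible hyperedge appears with constant probability, and that $q$ is large, so that this probability depends essentially on the highest ranked node of the hyperedge. Take two of the $N$ most peripheral nodes, with ranks differing by about $N$. Only hyperedges made of similarly peripheral nodes distinguish them. About $N^{r-1}$ such sets contain each of the two nodes, and their probabilities differ by about $N/n$. The signal is therefore $N^r/n$.

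The noise depends on how well these sets can be isolated. A count of all hyperedges at a node has variance about $n^{r-1}$. With $A$ we can restrict the count to hyperedges containing a second peripheral node, which gives variance $Nn^{r-2}$. With $H$ we can require all the nodes to be peripheral, which gives $N^{r-1}$. The squared signal-to-noise ratios are $n^{r-1}(N/n)^\kappa$ with $\kappa=2r$, $2r-1$ and $r+1$, respectively. For finite $q$ the other hyperedges carry a weak signal, which accounts for the term $2q$ in \eqref{eq:kappa}.

\section{Core-periphery hypergraph random model}\label{sec:model}
Fix an integer $r\ge2$, a real number $q\ge1$, and weights $\xi(e)>0$ that depend only on $|e|$. The planted ranking is a uniformly random bijection $\pi:V\to\{0,\dots,n-1\}$. Node $i$ has \emph{height} $z_i=\pi(i)/n$, so that core nodes are high. Given $\pi$, the sets $e$ with $2\le|e|\le r$ are hyperedges independently, with probabilities
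\begin{equation}\label{eq:model}
P_e=\rho\,\sigma\big(\xi(e)\,\|z|_e\|_q\big),\qquad \sigma(t)=\frac1{1+\exp(-t)} .
\end{equation}
The model of \cite{TH} is the case $\rho=1$. We also allow $\rho\in(0,1]$ to depend on $n$, and assume throughout that the degree scale
\[
d=\rho\,n^{r-1}
\]
is at least $\log^2n$. We take $n$ to be large. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed parameters of the model and the method.

A \emph{method} is a possibly randomized rule that returns a ranking $\hat\pi$. It may use the parameters of the model. For heights $u<v$ and $\kappa\ge2$, define the separation
\[
S_\kappa=S_\kappa(u,v)=d\,(v-u)^2\,v^{\kappa-2}.
\]

\begin{definition}
A method \emph{attains} $\kappa$ if, with probability $1-O(n^{-2})$, it correctly orders all pairs of nodes whose heights satisfy $S_\kappa\ge\log^7n$. It is \emph{limited by} $\kappa$ if, uniformly over heights with $S_\kappa(u,v)\le\log^{-4}n$, it inverts the nodes of heights $u$ and $v$ with probability at least $1/2-o(1)$.
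\end{definition}

Our proofs share the following description of a pair. Condition on $\pi$, and let $a,b$ be the nodes of heights $u<v$. The letter $f$ denotes a subset of $V\setminus\{a,b\}$ with $1\le|f|\le r-1$, and $fa$ stands for $f\cup\{a\}$. Put
\[
s_f=X_{fb}-X_{fa},\qquad \delta_f=\|z|_{fb}\|_q-\|z|_{fa}\|_q,\qquad z_f=\max_{j\in f}z_j .
\]
Let $\G$ consist of the sums $X_{fa}+X_{fb}$ and of the $X_e$ for which $e$ contains both or neither of $a,b$. It determines the family $D=\{f:s_f\ne0\}$. Given $\G$, the $s_f$ with $f\in D$ are independent signs, with means $\theta_f=\EE[s_f\mid f\in D]$. The argument of $\sigma$ in \eqref{eq:model} is bounded, so $P_e\asymp\rho$ and $1-P_e\asymp1$. Hence
\begin{equation}\label{eq:theta}
\PP(s_f=1)\asymp\PP(s_f=-1)\asymp\rho,\qquad \EE s_f\asymp\rho\delta_f,\qquad \theta_f\asymp\delta_f,\qquad \theta_f\le1-c .
\end{equation}
Let $\pi'$ be $\pi$ with $a$ and $b$ exchanged. Then $\G$ has the same law under $\pi$ and $\pi'$, and under $\pi'$ the signs have means $-\theta_f$.

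We need four elementary estimates, which are proved in \S\ref{app:sums}.

\begin{lemma}\label{lem:sums}
For all heights $u<v$,
\begin{itemize}
\item[(a)] $\delta_f\asymp(v-u)\big(v/\max\{v,z_f\}\big)^{q-1}$;
\item[(b)] $\rho\sum_f\delta_f^2\lesssim S_{\kappa_H}\log n$;
\item[(c)] $\sqrt{dS_{\kappa_N}}\lesssim\rho\sum_f\delta_f\lesssim\sqrt{dS_{\kappa_N}}\,\log n$;
\item[(d)] $\sum_f\delta_f^2\lesssim1$ if $u=0$, $v=1/n$ and $r\le2q+1$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:lower}
Under the model \eqref{eq:model}, every method is limited by $\kappa_H$.
\end{theorem}

\begin{proof}
By \eqref{eq:theta}, the Kullback--Leibler divergence between the laws of $H$ under $\pi$ and $\pi'$ is
\begin{equation}\label{eq:KL}
\mathrm{KL}=\sum_f\PP(f\in D)\,\theta_f\log\frac{1+\theta_f}{1-\theta_f}\lesssim\rho\sum_f\delta_f^2 .
\end{equation}
If $S_{\kappa_H}\le\log^{-4}n$, this is $o(1)$ by Lemma~\ref{lem:sums}(b). By Pinsker's inequality, so is the total variation distance $\mathrm{TV}$. Any output orders $a,b$ wrongly for exactly one of $\pi,\pi'$, so the two error probabilities add up to at least $1-\mathrm{TV}$. Averaging over $\pi$ gives the result.
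\end{proof}

\section{Core-periphery ranking via cost function optimization and peeling}\label{sec:alg}
Given nonnegative weights $\omega_e$, not all zero, and fixed exponents $p>\alpha>1$, the nonlinear spectral method sorts the entries of the solution of
\begin{equation}\label{eq:opt}
\max_x\ \sum_e\omega_e\,\|x|_e\|_\alpha\qquad\text{s.t. } \|x\|_p=1,\ x\ge0 .
\end{equation}
Ties are broken arbitrarily. \HyperNSM{} uses $\omega_e=\xi(e)X_e$, and \GraphNSM{} uses $\omega_{\{i,j\}}=A_{ij}$. The condition $p>\alpha>1$ is that of the convergence theorem in \cite{TH}. We do not require $\alpha$ to equal the model exponent $q$.

For $y\ge0$, write $y(e)=\sum_{i\in e}y_i$ and
\[
\Phi_\omega(y)=\alpha\sum_e\omega_e\,y(e)^{1/\alpha}-\frac\alpha p\sum_iy_i^{p/\alpha}.
\]
This function is strictly concave and tends to $-\infty$ at infinity, so it has a unique maximizer. If $\|x\|_p=1$ and $y_i=(tx_i)^\alpha$, its value is $\alpha(t\sum_e\omega_e\|x|_e\|_\alpha-t^p/p)$. It follows that \eqref{eq:opt} has a unique solution, which orders the nodes in the same way as the maximizer of $\Phi_\omega$.

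The next lemma is related to the leave-one-out analysis of eigenvectors \cite{AFWZ}. Here we average two nodes, and the resulting comparison has no error term.

\begin{lemma}\label{lem:sign}
Obtain $\bar\omega$ from $\omega$ by replacing $\omega_{fa}$ and $\omega_{fb}$ with their average, for every $f$. Suppose that all degrees $\sum_{e\ni i}\bar\omega_e$ lie in $[d_-,d_+]$, where $d_->0$. Let $y$ and $\bar y$ maximize $\Phi_\omega$ and $\Phi_{\bar\omega}$. Then $\bar y$ is positive,
\begin{equation}\label{eq:ratio}
\bar y_{\max}/\bar y_{\min}\le(r\,d_+/d_-)^{\alpha/(p-\alpha)},
\end{equation}
and $y_b-y_a$ has the same sign as
\[
Z=\sum_f(\omega_{fb}-\omega_{fa})\,\bar y(fa)^{1/\alpha-1}.
\]
\end{lemma}

\begin{proof}
Raising a zero entry of $\bar y$ to $\varepsilon$ would gain at least a positive multiple of $\varepsilon$ and lose $o(\varepsilon)$. Hence $\bar y$ is positive, and
\[
\bar y_i^{\,p/\alpha-1}=\sum_{e\ni i}\bar\omega_e\,\bar y(e)^{1/\alpha-1}\qquad\text{for all } i.
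\]
At a largest entry the right-hand side is at most $d_+\bar y_{\max}^{1/\alpha-1}$. At a smallest entry it is at least $d_-(r\bar y_{\max})^{1/\alpha-1}$. Dividing gives \eqref{eq:ratio}.

Symmetry and uniqueness give $\bar y_a=\bar y_b$. For every $w\ge0$ we have
\[
\Phi_\omega(w)-\Phi_{\bar\omega}(w)=\frac\alpha2\sum_f(\omega_{fb}-\omega_{fa})\big(w(fb)^{1/\alpha}-w(fa)^{1/\alpha}\big).
\]
Differentiate at $\bar y$, where $\nabla\Phi_{\bar\omega}$ vanishes and $\bar y(fa)=\bar y(fb)$. We find that $\nabla\Phi_\omega(\bar y)$ equals $Z/2$ at $b$, $-Z/2$ at $a$, and zero elsewhere. If $Z=0$, then $y=\bar y$. Otherwise, by concavity,
\[
0<\Phi_\omega(y)-\Phi_\omega(\bar y)\le\langle\nabla\Phi_\omega(\bar y),y-\bar y\rangle=\tfrac12Z\,(y_b-y_a).\qedhere
\]
\end{proof}

Thus, when degrees are comparable, the spectral method gives comparable weight to all the hyperedges at a node. This prevents it from isolating the informative ones.

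\begin{theorem}\label{thm:nsm}
Under the model \eqref{eq:model}, for any fixed $p>\alpha>1$, both \HyperNSM{} and \GraphNSM{} attain $\kappa_N$ and are limited by $\kappa_N$. The same holds for sorting by the degrees of $H$ or by the row sums of $A$.
\end{theorem}

\begin{proof}
Fix $\pi$ and a pair $a,b$. By Chernoff bounds, with probability at least $1-Cn\exp(-cd)$ we have $|D|\asymp d$ and all the degrees of $\bar\omega$ are $\asymp d$, for both choices of $\omega$. This event and $\bar\omega$ are determined by $\G$. On the event, each of the four methods places $b$ above $a$ if
\[
Z=\sum_{f\in D}w_fs_f
\]
is positive, and below $a$ if it is negative. The weights $w_f$ are, respectively,
\[
\xi(fa)\,\bar y(fa)^{1/\alpha-1},\qquad \sum_{j\in f}(\bar y_j+\bar y_a)^{1/\alpha-1},\qquad 1,\qquad |f|.
\]
The first two come from Lemma~\ref{lem:sign}, using $A_{bj}-A_{aj}=\sum_{f\ni j}s_f$ for the second. In each case the weights are determined by $\G$, and by \eqref{eq:ratio} we may rescale them to lie in $[1,C]$.

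Let $\Theta=\sum_{f\in D}\theta_f$ and $S=S_{\kappa_N}$. Given $\G$, the variable $Z$ is a sum of $\asymp d$ independent bounded terms, with mean $\asymp\Theta$ and variance $\asymp d$. By \eqref{eq:theta} and Lemma~\ref{lem:sums}(c),
\[
\sqrt{dS}\lesssim\EE\Theta\lesssim\sqrt{dS}\log n .
\]

Suppose that $S\ge\log^7n$. Since $\Theta$ is a sum of independent variables in $[0,1]$, it is at least $\EE\Theta/2$ except with probability $\exp(-\EE\Theta/8)$. In that case Hoeffding's inequality gives $\PP(Z\le0\mid\G)\le\exp(-cS)$. All the failure probabilities are $O(n^{-4})$, and a union bound over pairs shows that $\kappa_N$ is attained.

Suppose that $S\le\log^{-4}n$. On the event above, the Berry--Esseen theorem gives $\PP(Z<0\mid\G)\ge1/2-C(\Theta+1)/\sqrt d$. Taking expectations, the pair is inverted with probability at least $1/2-O(1/\log n)$.
\end{proof}

To do better, we repeatedly delete the half of the nodes that looks most central, together with their hyperedges. This is a batch version of the greedy rule for min sum set cover \cite{FLT}. We add noise to control the reuse of the data across rounds, an idea taken from adaptive data analysis \cite{DFH}. For $i\in U\subseteq V$, let
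\begin{equation}\label{eq:scoreH}
\phi_i(U)=\sum_{e:\ i\in e\subseteq U}X_e,\qquad \nu(N)=\rho N^{r-1}.
\end{equation}
The \emph{peeling scheme} starts from $U_0=V$ and repeats the following steps while $N_l=|U_l|\ge2$:
\begin{itemize}
\item set $\tau_l=\sqrt{\nu(N_l)}\,\log^2n$ and $Y^l_i=\phi_i(U_l)+\tau_lg^l_i$ for $i\in U_l$, where the $g_i^l$ are independent standard Gaussians;
\item let $U_{l+1}$ consist of the $\lceil N_l/2\rceil$ nodes with the smallest $Y_i^l$;
\item give the other nodes of $U_l$ the ranks $N_{l+1},\dots,N_l-1$, in increasing order of $Y_i^l$.
\end{itemize}
The last node receives rank $0$. The scheme needs $O(\log n)$ passes over the data and $O(n\log n)$ further operations. It uses $\rho$ and $r$, but not $q$ or $\xi$. We prove the following result in \S\ref{app:peel}.

\begin{theorem}\label{thm:peel}
Under the model \eqref{eq:model}, the peeling scheme with \eqref{eq:scoreH} attains $r+1$. Hence $\kappa_H$ is attained by peeling if $r+1<2q$, and by the degree ranking otherwise.
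\end{theorem}

When hyperedges are large enough, even the two lowest nodes can be separated.

\begin{corollary}\label{cor:exact}
Let $\rho=1$. If $r>2q+1$, then \HyperNSM{} returns $\hat\pi=\pi$ with probability $1-O(n^{-2})$. If $r\le2q+1$, then every method has $\PP(\hat\pi\ne\pi)\ge c$.
\end{corollary}

\begin{proof}
If $r>2q+1$, then $\kappa_N=2q$ and every pair has $S_{2q}\ge n^{r-1-2q}\ge\log^7n$. So Theorem~\ref{thm:nsm} applies. If $r\le2q+1$, exchange the two lowest nodes. Then $\mathrm{KL}\lesssim1$ by \eqref{eq:KL} and Lemma~\ref{lem:sums}(d). We conclude as in Theorem~\ref{thm:lower}, using the inequality $1-\mathrm{TV}\ge\frac12\exp(-\mathrm{KL})$ \cite[Lemma~2.6]{Tsy}.
\end{proof}

\section{Comparison with the graph setting}\label{sec:graph}
The peeling scheme can be run on the clique expansion by replacing \eqref{eq:scoreH} with
\begin{equation}\label{eq:scoreC}
\phi_i(U)=\sum_{j\in U}A_{ij},\qquad \nu(N)=\rho Nn^{r-2}.
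\end{equation}
In the original model, either this scheme or the row sums give the best exponent available from $A$.

\begin{theorem}\label{thm:clique}
Under the model \eqref{eq:model}, the following hold.
\begin{itemize}
\item[(i)] The peeling scheme with \eqref{eq:scoreC} attains $2r-1$. Hence $\kappa_C$ is attained from $A$ alone, by peeling if $2r-1<2q$ and by the row sums otherwise.
\item[(ii)] If $\rho=1$, every method that depends on $H$ only through $A$ is limited by $\kappa_C$.
\end{itemize}
\end{theorem}

The two parts are proved in \S\ref{app:peel} and \S\ref{app:clique}. Part (ii) places no restriction on running time. It does not follow from the variance calculation in \S\ref{sec:mot}, because the entries of $A$ are dependent integers whose exact values could reveal more than linear statistics do. We show that the effect of exchanging two nodes can be absorbed by many independent local rearrangements of hyperedges.

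Some density assumption in (ii) is to be expected. An $r$-uniform Erd\H{o}s--R\'enyi hypergraph with average degree $n^\delta$, where $r\ge3$ and $\delta<(r-1)/(r+1)$, can be reconstructed from $A$ with high probability \cite{BGPY}.

\section{Error rates and examples}\label{sec:rates}
We now pass from pairs to two global measures of error. Let $\mathrm{Inv}$ be the number of pairs that $\hat\pi$ orders wrongly, and let $\mathrm{Disp}=\max_i|\hat\pi(i)-\pi(i)|$.

\begin{corollary}\label{cor:rates}
Let $\kappa\ge2$ be fixed, and suppose that $K=nd^{-1/\kappa}\ge\log^3n$. A method limited by $\kappa$ has
\[
\EE\,\mathrm{Disp}\gtrsim K\log^{-2}n,\qquad \EE\,\mathrm{Inv}\gtrsim K^2\log^{-4}n .
\]
A method that attains $\kappa$ has $\EE\,\mathrm{Disp}\lesssim K\log^4n$, and $\EE\,\mathrm{Inv}\lesssim K^2\log^5n$ if $\kappa\ge4$.
\end{corollary}

\begin{proof}
Every pair among the $K_-=\lfloor K\log^{-2}n\rfloor$ lowest nodes has $S_\kappa\le\log^{-4}n$. A method limited by $\kappa$ therefore inverts $\gtrsim K_-^2$ of these pairs in expectation. The ranks of an inverted pair differ by at most $2\,\mathrm{Disp}$, so at most $2K_-\mathrm{Disp}$ of these pairs are inverted. This gives both lower bounds.

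Let $K_+=K\log^{7/\kappa}n$. If $\kappa$ is attained, then with probability $1-O(n^{-2})$ all inverted ranks $i<j$ satisfy $(j-i)^2j^{\kappa-2}<K_+^\kappa$. In particular $j-i<K_+$. So each node is in at most $2K_+$ inversions, and $\mathrm{Disp}\le2K_+$. If $\kappa\ge4$ and $j\ge K_+$, then also $j-i<K_+^2/j$. Summing over $j$ gives $\mathrm{Inv}\lesssim K_+^2\log n$. The failure event adds $O(1)$ to each expectation.
\end{proof}

For $\rho=1$ and $3\le r\le q$, the values of $K^2$ for $\kappa_N$, $\kappa_C$ and $\kappa_H$ are the three rates in the abstract. Table~\ref{tab} shows the results for $q=10$, the value used in \cite{TH}. For this value, exact recovery is possible precisely when $r\ge22$. The rates are asymptotic, and we have not optimized the constants or the logarithms.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
 & $r=3$ & $r=5$ & $r=10$ & $r=15$ & $r=19$\\
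\midrule
\HyperNSM, \GraphNSM, degree & $n^{4/3}$ & $n^{6/5}$ & $n^{11/10}$ & $n^{3/5}$ & $n^{1/5}$\\
Best method given $A$ & $n^{6/5}$ & $n^{10/9}$ & $n^{20/19}$ & $n^{3/5}$ & $n^{1/5}$\\
Best method given $H$ & $n$ & $n^{2/3}$ & $n^{4/11}$ & $n^{1/4}$ & $n^{1/5}$\\
\bottomrule
\end{tabular}
\caption{Expected number of inverted pairs, up to powers of $\log n$, for $q=10$ and $\rho=1$.}\label{tab}
\end{table}

The corollary also covers sparser hypergraphs. For $2\le r\le q$, the expected largest error in height, $\EE\,\mathrm{Disp}/n$, is $d^{-1/(2r)}$ for \HyperNSM{} and $d^{-1/(r+1)}$ for peeling, up to powers of $\log n$. For large $r$, the spectral method thus needs nearly the square of the degree to reach the same accuracy.

\section{Conclusion}\label{sec:conc}
We set out to find how far the ranking method of \cite{TH} can be improved on the model from which it was derived. For fixed parameters and large $n$, and up to logarithmic factors, we found that
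\begin{itemize}
\item its resolution cannot be improved at heights bounded away from zero, where all the $S_\kappa$ are comparable, or at any height if $r\ge2q-1$,
\item for $r<2q-1$ it loses a power of the degree in the periphery, and peeling removes this loss,
\item for $\rho=1$ and $3\le r\le q$, the best use of the clique expansion lies strictly between the spectral method and the optimum.
\end{itemize}
We have not determined the exponent of the exact maximum likelihood ranking, or the optimal exponent for the clique expansion of a sparse hypergraph.

\appendix
\section{Proofs of the main results}\label{app}

\subsection{Proof of Lemma~\ref{lem:sums}}\label{app:sums}
We have
\[
\delta_f=\int_u^v\big(t/\|(t,z|_f)\|_q\big)^{q-1}\,dt .
\]
The integrand is nondecreasing in $t$, and on $[(u+v)/2,v]$ it is $\asymp(v/\max\{v,z_f\})^{q-1}$. This proves (a).

Let $0\le k\le r-1$, $0\le\beta\le2q$ and $1/n\le w\le1$, and put $z_\emptyset=0$. There are $\lesssim(2^lnw)^k$ sets $g\subseteq V$ with $|g|\le k$ and $z_g\le2^lw$. Grouping the sets by the least such $l\ge0$, we get
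\begin{equation}\label{eq:dyadic}
\sum_{|g|\le k}\Big(\frac w{\max\{w,z_g\}}\Big)^\beta\lesssim(nw)^k\sum_{l\ge0:\ 2^lw\le2}2^{l(k-\beta)}\lesssim n^kw^{\min\{k,\beta\}}\log n .
\end{equation}
Take $k=r-1$ and $w=v$. The choice $\beta=2q-2$ gives (b), and $\beta=q-1$ gives the upper bound in (c). In the setting of (d), with $\beta=2q-2$, we have $k-\beta\le2$. The middle expression in \eqref{eq:dyadic} is then $O(n^2)$, while $(v-u)^2=n^{-2}$.

For the lower bound in (c), all $f$ have $\delta_f\gtrsim(v-u)v^{q-1}$, so $\sum_f\delta_f\gtrsim(v-u)n^{r-1}v^{q-1}$. Also, the $\lceil nv/2\rceil+r$ lowest nodes of $V\setminus\{a,b\}$ have heights $\lesssim v$. Their subsets of size $r-1$ give $\sum_f\delta_f\gtrsim(v-u)(nv)^{r-1}$. The larger of the two bounds is the required one. \qed

\subsection{Proof of Theorems~\ref{thm:peel} and~\ref{thm:clique}(i)}\label{app:peel}
The statements about degrees and row sums follow from Theorem~\ref{thm:nsm}. We treat the two peeling schemes together, conditionally on $\pi$. Write $\phi_i(U)=\sum_{e\ni i}\gamma(e,U)X_e$. For \eqref{eq:scoreH}, $\gamma(e,U)$ is the indicator of $e\subseteq U$, and we set $\kappa=r+1$. For \eqref{eq:scoreC}, $\gamma(e,U)=|e\cap U|-1$, and we set $\kappa=2r-1$. In both cases
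\begin{equation}\label{eq:snr}
(\rho N^{r-1})^2/\nu(N)=d\,(N/n)^{\kappa-2}.
\end{equation}
Let $\bar\phi_i(U)=\sum_{e\ni i}\gamma(e,U)P_e$, and let $L\asymp\log n$ be the number of rounds.

The sizes $N_l$ are deterministic. Let $l_*$ be the first index with $d(N_{l_*}/n)^\kappa<\log^6n$. It exists because $dn^{-\kappa}\le1$. For $l<l_*$ we have $\nu(N_l)\ge\rho N_l^{r-1}\ge\log^6n$, and in particular $N_l$ is large.

\medskip\noindent\emph{Step 1: the scores stay close to their means.}
We claim that, with probability $1-O(n^{-2})$,
\begin{equation}\label{eq:noise}
|Y_i^l-\bar\phi_i(U_l)|\le4\sqrt{\nu(N_l)}\,\log^{5/2}n\qquad\text{for all } l<l_* \text{ and } i\in U_l .
\end{equation}
Fix a node $i$. For $U\subseteq V$ define
\[
\zeta(U)=\sum_{e\ni i}(X_e-P_e)\,\gamma(e,U)\,\one_{e\cap U}\in\mathbb R^U,
\]
where $\one_g$ is the indicator vector of $g$. If $i\in U$, then $\zeta(U)_i=\phi_i(U)-\bar\phi_i(U)$.

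We use Bernstein's inequality in Euclidean space, a consequence of \cite[Theorem~3.4]{Pin}. It states that independent centered vectors $W_e$ with $\|W_e\|_2\le B$ and $\sum_e\EE\|W_e\|_2^2\le\Sigma$ satisfy
\[
\PP\Big(\Big\|\sum_eW_e\Big\|_2\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\Sigma+2Bt/3}\Big).
\]
For a fixed $U$ of size $N_l$, the sum $\zeta(U)$ has $O(N_l^{r-1})$ nonzero terms under \eqref{eq:scoreH} and $O(N_ln^{r-2})$ under \eqref{eq:scoreC}. We may thus take $B\lesssim1$ and $\Sigma\lesssim\nu(N_l)$. For $l<l_*$ this gives
\begin{equation}\label{eq:fixedU}
\PP\big(\|\zeta(U)\|_2^2>\tau_l^2/L\big)\le2\exp(-c\log^3n).
\end{equation}

To pass to the random sets $U_l$, consider a modified run that uses $P_e$ in place of $X_e$ for every $e\ni i$. Let $\PP'$ be the joint law of $X$ and the noisy scores in that run, and let $\PP$ be the same law for the true run. In either run, $\eta_l=\zeta(U_l)/\tau_l$ is the same function of $X$ and $Y^0,\dots,Y^{l-1}$. For $l<l_*$, let $\mathcal B_l$ be the event that $l$ is the first index with $\|\eta_l\|_2^2>1/L$. Under $\PP'$, the set $U_l$ is independent of $(X_e)_{e\ni i}$, so \eqref{eq:fixedU} bounds $\PP'(\mathcal B_l)$.

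Given $X$ and the earlier scores, $Y^m$ is Gaussian with covariance $\tau_m^2I$ under both laws, and the two means differ by $\tau_m\eta_m$. The density of $\PP$ with respect to $\PP'$, restricted to $(X,Y^0,\dots,Y^{l-1})$, is therefore
\[
\Lambda=\exp\Big(\sum_{m<l}\big(\langle\eta_m,g^m\rangle-\tfrac12\|\eta_m\|_2^2\big)\Big),
\]
where the $g^m$ are the Gaussians of the modified run. On $\mathcal B_l$ we have $\sum_{m<l}\|\eta_m\|_2^2\le1$. Integrating the $g^m$ one round at a time, we get
\[
\EE'[\Lambda^2;\mathcal B_l]\le3\,\EE'\exp\Big(\sum_{m<l}\big(2\langle\eta_m,g^m\rangle-2\|\eta_m\|_2^2\big)\Big)=3 .
\]
By the Cauchy--Schwarz inequality, $\PP(\mathcal B_l)\le\sqrt{3\,\PP'(\mathcal B_l)}$.

Now take a union bound over $i$ and $l$. With probability $1-O(n^{-2})$ we have $|\phi_i(U_l)-\bar\phi_i(U_l)|\le\tau_l$ for all $l<l_*$ and $i\in U_l$, and all $O(n)$ Gaussians of the true run are at most $3\sqrt{\log n}$ in absolute value. This proves \eqref{eq:noise}, which we assume from now on.

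\medskip\noindent\emph{Step 2: the sets $U_l$ follow the periphery.}
We prove by induction that, for $l\le l_*$,
\begin{equation}\label{eq:inv}
\{i:\pi(i)<0.9N_l\}\subseteq U_l\subseteq\{i:\pi(i)<1.1N_l\}.
\end{equation}
This is clear for $l=0$. Suppose that it holds for some $l<l_*$, and let $a,b\in U_l$ have heights $u<v$ with $v\ge0.45N_l/n$. We have $\gamma(fa,U_l)=\gamma(fb,U_l)\ge0$ for all $f$. If $f\subseteq U_l$, this coefficient is at least one, and $\delta_f\gtrsim v-u$ by Lemma~\ref{lem:sums}(a). Hence
\[
\bar\phi_b(U_l)-\bar\phi_a(U_l)=\sum_f\gamma(fa,U_l)(P_{fb}-P_{fa})\gtrsim\rho N_l^{r-1}(v-u).
\]
Since $v\asymp N_l/n$, it follows from \eqref{eq:snr} and \eqref{eq:noise} that, for such a pair,
\begin{equation}\label{eq:compare}
S_\kappa(u,v)\ge C\log^5n\quad\Longrightarrow\quad Y_b^l>Y_a^l .
\end{equation}

The $N_{l+1}$ lowest nodes all lie in $U_l$. Suppose that \eqref{eq:inv} fails for $l+1$. By counting, there are then $a\in U_l\setminus U_{l+1}$ and $b\in U_{l+1}$ with
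\[
\pi(a)<N_{l+1}\le\pi(b),\qquad \pi(b)-\pi(a)\ge0.1N_{l+1}.
\]
This pair has $S_\kappa\gtrsim d(N_l/n)^\kappa\ge\log^6n$. So \eqref{eq:compare} gives $Y_b^l>Y_a^l$, which contradicts the choice of $U_{l+1}$.

\medskip\noindent\emph{Step 3: separated pairs are ordered correctly.}
Let $a,b$ have heights $u<v$ with $S_\kappa\ge\log^7n$. Then $dv^\kappa\ge\log^7n$, so $b\notin U_{l_*}$ by \eqref{eq:inv} and the definition of $l_*$. Let $l<l_*$ be the first round in which either node is removed. If only $b$ is removed, the pair is ordered correctly. If $a$ is removed, then \eqref{eq:inv} gives $v>u\ge0.9N_{l+1}/n\ge0.45N_l/n$. By \eqref{eq:compare} we have $Y_b^l>Y_a^l$, so $b$ is removed in the same round and ranked above $a$. \qed

\subsection{Proof of Theorem~\ref{thm:clique}(ii)}\label{app:clique}
Let $\rho=1$ and $S_{\kappa_C}(u,v)\le\log^{-4}n$. As in Theorem~\ref{thm:lower}, it suffices to show that the laws of $A$ under $\pi$ and $\pi'$ are at total variation distance $o(1)$. We use the Hellinger metric, given by $\hel^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. It dominates total variation, it does not increase under maps, and its square is subadditive over independent coordinates. If a variable has the same law under both hypotheses, the squared distance between the joint laws is the average of the squared distances given that variable.

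The argument combines two classical devices: extracting fair coins from a lattice-valued sum \cite{McD}, and trading one family of sets for another with prescribed incidences, as in design theory \cite{GrJ}.

For $1\le k\le r-1$, let
\[
T_k=\sum_{|f|=k,\ s_f=1}\one_f,\qquad m_{jk}=\sum_{|f|=k,\ f\ni j}\delta_f,\qquad I_k=n^{1-k}\sum_jm_{jk}^2 .
\]
The matrix $A$ is a function of $\G,T_1,\dots,T_{r-1}$. Indeed, $\G$ determines $A_{ab}$ and all entries outside the rows and columns $a,b$. For $j\ne a,b$, it also determines $A_{aj}+A_{bj}$ and $A_{bj}-\sum_k(T_k)_j$.

\medskip\noindent\emph{Step 1: each $I_k$ is $o(1)$.}
Let $w_j=\max\{v,z_j\}$ and $t=\min\{k,q\}$. Lemma~\ref{lem:sums}(a) and \eqref{eq:dyadic}, applied to the sets $f\setminus\{j\}$ with $w=w_j$, give
\[
m_{jk}\lesssim(v-u)\,(v/w_j)^{q-1}n^{k-1}w_j^{t-1}\log n=(v-u)\,n^{k-1}v^{t-1}(v/w_j)^{q-t}\log n .
\]
Square this and sum over $j$, using \eqref{eq:dyadic} for singletons. We obtain
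\[
I_k\lesssim(v-u)^2\,n^k\,\big(v^{2q-2}+v^{2k-1}\big)\log^3n .
\]
Here $(v-u)^2n^kv^{2q-2}\le S_{2q}$. The other term, $(v-u)^2v^{-1}(nv^2)^k$, is at most $S_{2r-1}$ if $nv^2\ge1$, and at most $v<n^{-1/2}$ otherwise. Thus $I_k\lesssim(S_{\kappa_C}+n^{-1/2})\log^3n=o(1)$.

\medskip\noindent\emph{Step 2: the exchange acts as a shift.}
Fix $k\ge2$. Given $\G$, generate the signs of the $k$-sets in $D$ as follows. \emph{Mark} each of them independently with probability $\theta_f$, and call the others \emph{free}. Free sets receive independent fair signs. Marked sets receive $+1$ under $\pi$ and $-1$ under $\pi'$. This gives the correct laws, and the two versions of $T_k$ differ by
\[
\Delta=\sum_{f\text{ marked}}\one_f .
\]
Each $\Delta_j$ is a sum of independent indicators and has mean $\lesssim m_{jk}$. By the Cauchy--Schwarz inequality and $k\ge2$,
\begin{equation}\label{eq:Delta}
n^{1-k}\,\EE\|\Delta\|_2^2\lesssim n^{1-k}\sum_j(m_{jk}^2+m_{jk})\le I_k+\sqrt{I_k}.
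\end{equation}

Let $j_1,\dots,j_h$ be the support of $\Delta$. Let $\varepsilon_i\in\{0,\dots,k-1\}$ be the residue of $\Delta_{j_1}+\dots+\Delta_{j_i}$ modulo $k$. Then $\varepsilon_0=\varepsilon_h=0$, and
\[
\Delta=\sum_{i\le h}\frac{\Delta_{j_i}+\varepsilon_{i-1}-\varepsilon_i}k\,\big(k\one_{j_i}\big)+\sum_{i<h}\varepsilon_i\,\big(\one_{j_i}-\one_{j_{i+1}}\big).
\]
Call the vectors in parentheses \emph{moves}, and call the nodes in the support of a move its \emph{roots}. We have written
\begin{equation}\label{eq:moves}
\Delta=\sum_\mu\lambda_\mu\,\mu,\qquad \lambda_\mu\in\mathbb Z,\qquad \sum_\mu\lambda_\mu^2\lesssim\|\Delta\|_2^2 .
\end{equation}
There are at most $2n$ moves $\mu$, and each node is a root of at most three.

\medskip\noindent\emph{Step 3: each move has many disjoint realizations.}
A \emph{trade} for $\mu$ consists of a positive and a negative family of $k$-subsets of $V\setminus\{a,b\}$, such that the signed sum of their indicator vectors is $\mu$. We use two shapes, each built from the roots and distinct auxiliary nodes.
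\begin{itemize}
\item For $\mu=\one_j-\one_{j'}$, take a set $g$ of $k-1$ auxiliary nodes. The positive set is $g\cup\{j\}$ and the negative set is $g\cup\{j'\}$.
\item For $\mu=k\one_j$, take an array of auxiliary nodes with $k$ rows and $k-1$ columns. The positive sets are the rows with $j$ added, and the negative sets are the columns.
\end{itemize}
Let $M=\lfloor c_0n^{k-1}\rfloor$, where $c_0>0$ is a small constant. We claim that, if $\|\Delta\|_2^2\le M$, one can choose $M$ trades for every move so that all the sets involved are distinct and unmarked.

Choose the trades one at a time, and call a set \emph{used} if it is marked or belongs to an earlier trade. At most $M$ sets are marked, so at most $M+2nM(2k-1)\le4knM$ sets are ever used. At any stage, therefore, at most $n/2$ nodes lie in $8k^2M$ or more used sets. We never take such a node as an auxiliary node. An auxiliary node lies in two sets of its trade, and a root in at most $k$. So no node ever lies in more than $8k^2M+2+3kM$ used sets.

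For the next trade, pick the auxiliary nodes uniformly from the at least $n/2-4$ candidates. Each set of the trade is uniform either among $\gtrsim n^{k-1}$ sets containing a given root, or among $\gtrsim n^k$ sets. In both cases it is already used with probability $O(c_0)$. For small $c_0$ some choice therefore avoids all used sets, which proves the claim. We fix the trades as a deterministic function of the marked sets. If $\|\Delta\|_2^2>M$, we choose no trades.

\medskip\noindent\emph{Step 4: the trades hide the shift.}
Call a trade \emph{active} if all its sets are free, its positive sets share one sign, and its negative sets have the opposite sign. Given the marked sets, each other $k$-set is free independently, with probability at least $\PP(f\in D)(1-\theta_f)\ge c$. This uses $\rho=1$. So the trades are active independently, each with probability at least some $c_1>0$. The number $M_\mu$ of active trades for $\mu$ thus dominates a $\mathrm{Bin}(M,c_1)$ variable, and
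\begin{equation}\label{eq:active}
\EE\big[(M_\mu+1)^{-1}\mid\text{marked sets}\big]\le\frac1{c_1(M+1)} .
\end{equation}

Now reveal $\G$ and, for every $k\ge2$, the marked sets, the list of active trades, and the signs of the free sets outside active trades. This information has the same law under $\pi$ and $\pi'$. Given it, the $T_k$ are independent, and the active trades have independent fair orientations. If $\|\Delta\|_2^2\le M$, then by \eqref{eq:moves}
\[
T_k=R_k+\sum_\mu B_\mu\,\mu\ \text{ under }\pi',\qquad T_k=R_k+\sum_\mu(B_\mu+\lambda_\mu)\,\mu\ \text{ under }\pi .
\]
Here $R_k$ is determined by the revealed information, and the $B_\mu\sim\mathrm{Bin}(M_\mu,1/2)$ are independent.

Let $B\sim\mathrm{Bin}(m,1/2)$ have mass function $Q$. Then $(Q(j)+Q(j-1))/2$ is the mass function of $B'\sim\mathrm{Bin}(m+1,1/2)$, and
\[
\hel^2(B,B+1)\le\sum_{j=0}^{m+1}\frac{(Q(j)-Q(j-1))^2}{Q(j)+Q(j-1)}=2\,\EE\Big(\frac{m+1-2B'}{m+1}\Big)^2=\frac2{m+1}.
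\]
By the triangle inequality, $\hel^2(B,B+\lambda)\le2\lambda^2/(m+1)$ for every integer $\lambda$. The squared distance between the two conditional laws of $T_k$ is therefore at most $\sum_\mu2\lambda_\mu^2/(M_\mu+1)$. By \eqref{eq:moves} and \eqref{eq:active}, its average given the marked sets is $\lesssim\|\Delta\|_2^2/M$. This bound also holds when $\|\Delta\|_2^2>M$, since $\hel^2\le2$. By \eqref{eq:Delta}, the full average is $\lesssim I_k+\sqrt{I_k}$.

For $k=1$, signs with means $\theta_f$ and $-\theta_f$ are at squared distance at most $2\theta_f^2$, so $T_1$ contributes $\lesssim I_1$. Altogether, the two laws of $A$ satisfy
\[
\hel^2\lesssim\sum_{k=1}^{r-1}\big(I_k+\sqrt{I_k}\big),
\]
which is $o(1)$ by Step 1. \qed

\begin{thebibliography}{99}\small
\bibitem{AFWZ} E. Abbe, J. Fan, K. Wang and Y. Zhong, \emph{Entrywise eigenvector analysis of random matrices with low expected rank}, Ann. Statist. 48 (2020).
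\bibitem{AK} K. Alaluusua and B. R. Vinay Kumar, \emph{Planted clique detection and recovery from the hypergraph adjacency matrix}, arXiv:2604.08691.
\bibitem{BE} S. P. Borgatti and M. G. Everett, \emph{Models of core/periphery structures}, Social Networks 21 (2000).
\bibitem{BGPY} G. Bresler, C. Guo, Y. Polyanskiy and A. Yao, \emph{Partial and exact recovery of a random hypergraph from its graph projection}, arXiv:2502.14988.
\bibitem{DFH} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, \emph{Preserving statistical validity in adaptive data analysis}, STOC 2015.
\bibitem{FLT} U. Feige, L. Lov\'asz and P. Tetali, \emph{Approximating min sum set cover}, Algorithmica 40 (2004).
\bibitem{FMR} N. Flammarion, C. Mao and P. Rigollet, \emph{Optimal rates of statistical seriation}, arXiv:1607.02435.
\bibitem{GJ} J. Gaudio and N. Joshi, \emph{Community detection in the hypergraph SBM: exact recovery given the similarity matrix}, COLT 2023.
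\bibitem{GrJ} J. E. Graver and W. B. Jurkat, \emph{The module structure of integral designs}, J. Combin. Theory Ser. A 15 (1973).
\bibitem{MPW} C. Mao, A. Pananjady and M. J. Wainwright, \emph{Towards optimal estimation of bivariate isotonic matrices with unknown permutations}, arXiv:1806.09544.
\bibitem{McD} D. R. McDonald, \emph{On local limit theorem for integer-valued random variables}, Theory Probab. Appl. 24 (1979).
\bibitem{PS} A. Pananjady and R. J. Samworth, \emph{Isotonic regression with unknown permutations: statistics, computation, and adaptation}, arXiv:2009.02609.
\bibitem{PK} M. Papachristou and J. Kleinberg, \emph{Core-periphery models for hypergraphs}, KDD 2022; arXiv:2206.00783.
\bibitem{PCV} E. Pilliat, A. Carpentier and N. Verzelen, \emph{Optimal rates for ranking a permuted isotonic matrix in polynomial time}, arXiv:2310.01133.
\bibitem{Pin} I. Pinelis, \emph{Optimum bounds for the distributions of martingales in Banach spaces}, Ann. Probab. 22 (1994).
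\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{TH19} F. Tudisco and D. J. Higham, \emph{A nonlinear spectral method for core--periphery detection in networks}, SIAM J. Math. Data Sci. 1 (2019); arXiv:1804.09820.
\bibitem{TH} F. Tudisco and D. J. Higham, \emph{Core-periphery detection in hypergraphs}, SIAM J. Math. Data Sci. 5 (2023); arXiv:2202.12769.
\bibitem{ZMN} X. Zhang, T. Martin and M. E. J. Newman, \emph{Identification of core-periphery structure in networks}, Phys. Rev. E 91 (2015); arXiv:1409.4813.
\end{thebibliography}

\end{document}
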